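# A Randomized Double-oracle Algorithm for Exactly Solving Zero-sum Extensive-form Games with Hereditarily Small Supports

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sequence-form double-oracle algorithm finds an exact Nash equilibrium of a two-player zero-sum extensive-form game with perfect recall in finitely many iterations. However, both the number of iterations and the size of the restricted game can be linear in the number $n$ of sequences, even if every restricted game has a pure equilibrium. Let $\kappa$ be the least number such that every restricted game has an equilibrium using at most $\kappa$ sequences of each player. We give a randomized double-oracle algorithm that (1) returns an exact equilibrium, (2) takes $O(\kappa^2\log n)$ iterations in expectation, and (3) solves only restricted games of size polynomial in $\kappa$ and independent of $n$. The bounds do not depend on the payoffs, ties are allowed, and $\kappa$ need not be known. The algorithm keeps one weight per sequence and uses the payoffs of individual sequences rather than a single best response. The polynomial in (3) has high degree, so the contribution is theoretical.

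**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**Keywords:** extensive-form games, exact Nash equilibrium, double oracle, random sampling

## 1. INTRODUCTION

Zero-sum extensive-form games (EFGs) with perfect recall can be solved exactly by the sequence-form linear program (LP) [14]. When this program is too large, double-oracle methods [11] replace it by a series of restricted games. They are motivated by the observation that equilibria often use few of the available sequences.

Bošanský et al. [2, Theorem 4.5] prove that the sequence-form double-oracle algorithm reaches an exact equilibrium after finitely many iterations (see also [3]). Their argument is that each iteration adds a sequence. It bounds the iterations and the restricted games only by the number $n$ of sequences of the complete game. The iteration bound for XDO [10] is likewise linear in the size of the game. Regret-minimizing variants [5, 13] compute approximate equilibria, with guarantees that refer to the restricted games generated during the run. Zhang and Sandholm show that small equilibrium certificates can be hard to find [15], and that the normal-form double-oracle algorithm can be slow in spite of small supports [16].

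More is known without the tree structure. Clarkson [4] solves a low-dimensional LP through logarithmically many small random subproblems, and his method extends to abstract problems with small bases [7]. For $N\times N$ matrix games, Maiti et al. [9] find all equilibria with high probability from $O(Nk^5\operatorname{polylog}N)$ payoff queries, where $k$ bounds the union of each player's equilibrium supports. Their parameter is different from ours, and their bound concerns queries rather than time.

We strengthen the convergence theorem of [2] by bounding the iterations and the restricted games simultaneously. Our parameter is the *hereditary support* $\kappa$: every restricted game has some equilibrium with at most $\kappa$ sequences per player. For a randomized variant of the method, we prove that (1) the expected number of iterations is $O(\kappa^2\log n)$, (2) all restricted games have size $\kappa^{O(1)}$, and (3) the expected work outside the small LPs is $\kappa^{O(1)}n\log^2 n$, although the payoff matrix can have order $n^2$ nonzero entries. We also show that (4) the algorithm of [2] can need $\Omega(n)$ iterations when $\kappa=2$, and that a small support in the complete game alone cannot give (3). To our knowledge, this is the first bound on the restricted games of an exact double-oracle method for EFGs that depends on supports only.

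The reweighting scheme is Clarkson's. Two new ingredients are needed to apply it to EFGs. The first is a lemma on sampling small parts of a player's decision tree (Lemma 4.6). The second is a tie-breaking rule that guarantees progress in degenerate games (Lemma 4.2).

## 2. TECHNICAL BACKGROUND

We consider finite two-player zero-sum EFGs with perfect recall, possibly with moves by Nature. We write $i$ for a player and $-i$ for the opponent.

### 2.1 Sequence Form

Let $\Sigma_i$ be the set of sequences of player $i$, including the empty sequence $\emptyset$. We regard $\Sigma_1$ and $\Sigma_2$ as disjoint and put $n=|\Sigma_1|+|\Sigma_2|$.

The sequences and information sets of a player form a tree. The children of a sequence $\sigma$ are the information sets whose preceding sequence is $\sigma$. The children of an information set are the sequences that end with one of its actions. A *position* is any vertex of this tree.

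A *continuation* at a sequence $\sigma$ is a set consisting of $\sigma$ and the sequences of one continuation at each child of $\sigma$. A continuation at an information set is a continuation at one of its children. A *pure strategy* $\pi$ is a continuation at $\emptyset$. Let $w(t)$ be the largest size of a continuation at position $t$, and let $w$ be the largest size of a pure strategy of either player.

A *realization plan* $r_i$ is a convex combination of indicator vectors of pure strategies. Its *support* is the set of sequences with positive probability. Expected utility is bilinear: $u_1=-u_2=r_1^\top Gr_2$, where $G$ is the sequence-form payoff matrix, which includes the probabilities of Nature [14].

The *payoff vector* of player 1 against $r_2$ is $c=Gr_2$, and that of player 2 against $r_1$ is $c=-G^\top r_1$. A pure strategy $\pi$ earns $\sum_{\sigma\in\pi}c(\sigma)$. One traversal of the nodes allowed by the opponent's plan computes $c$, as in the best-response search of [2] without pruning.

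### 2.2 Restricted Games

A set $R_i\subseteq\Sigma_i$ is *playable* if it contains a pure strategy. A *restricted game* is a pair $R=(R_1,R_2)$ of playable sets, and player $i$ may use the plans supported in $R_i$. These are exactly the mixtures of pure strategies contained in $R_i$. We write $v_i(R)$ for its value to player $i$, and $v_i^*$ for the value of the complete game. A plan is *optimal* in $R$ if it guarantees $v_i(R)$ there.

The *hereditary support* $\kappa$ is the least integer such that every restricted game has an equilibrium in which each support has at most $\kappa$ sequences. Taking $R_i$ to be a single pure strategy shows that $w\le\kappa$.

| Symbol | Meaning |
|---|---|
| $n$ | number of sequences of both players |
| $w$ | largest size of a pure strategy |
| $\kappa$, $K$ | hereditary support and the current guess for it |
| $p(Q)$ | total weight of a set $Q$ of sequences |
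| $S_i$, $r_i$ | canonical support and plan of player $i$ |
| $\mathcal F_i(U)$ | improving pure strategies inside $U$ |

**Table 1: Main notation.**

## 3. DOUBLE-ORACLE METHOD

The algorithm keeps a positive weight $p(\sigma)$ for every sequence. Each iteration draws a new restricted game according to the weights and solves it. If the solution is not an equilibrium of the complete game, the algorithm looks for a set of small weight that meets all improving strategies, and doubles the weights in that set.

### 3.1 Definitions

Fix a linear order on each $\Sigma_i$. A set $S'$ *precedes* a different set $S$ if the largest element of their symmetric difference belongs to $S$. This is a linear order on sets, in which proper subsets come earlier. For $\sigma\in S\subseteq\Sigma_i$, put
$$U(S,\sigma)=\{\tau\in S:\tau>\sigma\}\cup\{\tau\in\Sigma_i:\tau<\sigma\}.$$
Directly from the definition,
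$$S'\text{ precedes }S\iff S'\subseteq U(S,\sigma)\text{ for some }\sigma\in S. \tag{1}$$

The *canonical support* $S_i$ in a restricted game $R$ is the earliest subset of $R_i$ that supports an optimal plan. The *canonical plan* $r_i$ is the lexicographically smallest optimal plan supported in $S_i$.

To find $S_i$, scan $R_i$ in decreasing order and delete each sequence whose deletion leaves some optimal plan available. Minimizing the coordinates one at a time then gives $r_i$. This takes $O(|R_i|)$ LPs on the restricted game.

### 3.2 Sampling the Restricted Game

Drawing pure strategies independently does not suffice. Suppose that a player chooses one of very many actions, and must then respond correctly to each of several signals. A random pure strategy is correct with probability exponentially small in the number of signals. Different samples rarely share their first action, so their responses cannot be combined. On the other hand, drawing several actions at every information set produces a set of size exponential in the depth.

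We therefore mix a few large subsamples with many small ones. The construction uses heavy paths [12], and its trade-off between number and size was suggested by the succinct tree codings of [8].

Fix a player, and add an artificial information set $I_0$ whose only child is $\emptyset$. For each sequence with children, designate one child $I$ with the largest $w(I)$ as its *main* child. All other information sets, including $I_0$, are *side* sets. For a position $t$, let $W(t)=w(J)$, where $J$ is the nearest side set at or above $t$. Let $P(t)$ be the total weight of the sequences at or below $t$. For a sequence $\sigma$, define
$$\rho(\sigma)=\frac{1+\sum_{J\text{ side child of }\sigma}w(J)}{W(\sigma)},$$
and let $g(\sigma)$ be the least integer with $4^{-g(\sigma)}\le\rho(\sigma)/2$.

Figure 1 defines three procedures, each taking an integer *level* $\lambda$. All calls use independent randomness.

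> **Pick**$(I,\lambda)$: choose a child $\sigma$ of $I$ with probability $P(\sigma)/P(I)$, and return Grow$(\sigma,\lambda)$.
>
> **Spray**$(I,\lambda)$: for each $\mu=0,\dots,\lambda$, make $4^{\lambda-\mu}$ calls to Pick$(I,\mu)$. Return the union of the results, which is empty if $\lambda<0$.
>
> **Grow**$(\sigma,\lambda)$: return the union of
> - $\{\sigma\}$;
> - Spray$(J,\lambda)$ for each side child $J$ of $\sigma$;
> - Pick$(I',\lambda)$ and Spray$(I',\lambda-g(\sigma))$, if $\sigma$ has a main child $I'$.

**Figure 1: Sampling procedures.**

For $0<\eta\le1$, an *$\eta$-bush* is the output of Spray$(I_0,\lambda)$, where $\lambda$ is the least integer with $2^\lambda\ge8w^{12}/\eta$. By induction, the output of a call at a nonnegative level is a nonempty union of continuations. Thus bushes are playable, and the temporary leaves of [2] are not needed.

### 3.3 Best-response Sequence Algorithm

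Let $R$ have canonical supports $S_1,S_2$. For player $i$, we examine the set $U=\Sigma_i$ and the sets $U=U(S_i,\sigma)$ for $\sigma\in S_i$. Each of them defines a family $\mathcal F_i(U)$ of pure strategies.

- If $R_i\cap U$ is playable, consider the game $(R_i\cap U,R_{-i})$. Let $v^U$ be its value to $i$, and $r^U$ the opponent's canonical plan in it. Put
$$\mathcal F_i(U)=\{\pi\subseteq U:\ u_i(\pi,r^U)>v^U\}.$$
- Otherwise, let $\mathcal F_i(U)$ consist of all pure strategies contained in $U$.

In both cases, no member of $\mathcal F_i(U)$ is contained in $R_i$. The family $\mathcal F_i(\Sigma_i)$ consists of the profitable deviations from the canonical equilibrium of $R$. The other families serve to resolve ties.

A *cover* of a family is a set of sequences that meets every member. We compute covers by the method of Bar-Yehuda and Even [1]. Start with $Q$ empty and with residual weights equal to $p$. While some member $\pi$ avoids $Q$, subtract the smallest residual weight on $\pi$ from all sequences of $\pi$, and add those that reach zero to $Q$. We call this procedure **Cover**. Figure 2 gives the complete algorithm.

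> Set $K=w$ and all weights to 1. Repeat the following iteration.
>
> 1. Put $\eta=1/(24K^4)$ and $m=200K^3$. For each player, let $R_i$ be the union of $m$ new independent $\eta$-bushes.
> 2. Compute the canonical plans $r_1,r_2$ of $R$, and all plans $r^U$ and values $v^U$ of Section 3.3.
> 3. If $\mathcal F_1(\Sigma_1)$ and $\mathcal F_2(\Sigma_2)$ are empty, return $(r_1,r_2)$.
> 4. If a canonical support found in step 2 has more than $K$ sequences, double $K$, reset all weights to 1, and start the next iteration.
> 5. Let $Q_i$ be the union of the results of Cover on the families $\mathcal F_i(U)$. If $p(Q_i)\le p(\Sigma_i)/(12K^2)$ for both players, double every weight in $Q_1\cup Q_2$. This is called an *update*.
> 6. If there have been more than $32K^2\ln n$ updates with the current $K$, double $K$ and reset all weights to 1.

**Figure 2: The randomized double-oracle algorithm.**

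## 4. THEORETICAL ANALYSIS

We first show that every update doubles a weight in a small fixed set. We then analyze the sampling procedures and show that updates are frequent. The main theorem combines these two facts.

**LEMMA 4.1.** *Let $S$ and $r$ be the canonical support and plan of player $i$ in $R$. Then $|S|\le\kappa$. Moreover, there is a playable $T\subseteq R_{-i}$ with $|T|\le w|S|$ such that the game $(S,T)$ has value $v_i(R)$ and $r$ is its lexicographically smallest optimal plan.*

PROOF. Put $v=v_i(R)$. The game $(S,R_{-i})$ has value $v$, and it has an optimal plan whose support $S'\subseteq S$ has size at most $\kappa$. This plan is also optimal in $R$. Since proper subsets of $S$ precede $S$, we have $S'=S$.

Consider pairs $(t,r')$, where $t$ is real and $r'$ is a plan supported in $S$. Since $r'(\emptyset)=1$, they lie in an affine space of dimension at most $|S|$. Let $C$ be the set of pairs with $t>v$, or with $t=v$ and $r'$ lexicographically smaller than $r$. It is nonempty and convex. No point of $C$ lies in all the half-spaces $t\le u_i(r',\pi)$, for pure strategies $\pi\subseteq R_{-i}$.

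By Helly's theorem, at most $|S|+1$ of these convex sets already have empty intersection. They include $C$, because all the half-spaces contain $(v,r)$. They also include at least one half-space. Let $T$ be the union of the at most $|S|$ corresponding pure strategies. The plan $r$ guarantees $v$ against $T$. A plan guaranteeing more, or a lexicographically smaller plan guaranteeing $v$, would give a point in the empty intersection. □

**LEMMA 4.2.** *There is a set $B$ of at most $6\kappa^2$ sequences with the following property. For every restricted game whose canonical plans are not an equilibrium of the complete game, some family $\mathcal F_i(U)$ has a member contained in $B$.*

PROOF. Let $S_i^*$ and $r_i^*$ be the canonical supports and plans of the complete game. For each player $i$, put the following into $B$:

- the set $S_i^*$;
- the set $T_i\subseteq\Sigma_{-i}$ given by Lemma 4.1 for $r_i^*$;
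- for each $\sigma\in S_i^*$ such that $U(S_i^*,\sigma)$ is playable, the support of the opponent's canonical plan $y_{i,\sigma}$ in the game $(U(S_i^*,\sigma),\Sigma_{-i})$.

Then $|B|\le2(\kappa+w\kappa+\kappa^2)\le6\kappa^2$. By (1), the set $U(S_i^*,\sigma)$ supports no optimal plan of the complete game. Hence every plan supported in it earns less than $v_i^*$ against $y_{i,\sigma}$.

Let $R$ have canonical supports $S_i$ and plans $r_i$, and suppose that no family has a member contained in $B$. We show that $r_i=r_i^*$ for both players.

The assumption for $U=\Sigma_i$ gives $v_i^*\le u_i(r_i^*,r_{-i})\le v_i(R)$. This holds for both players, so $v_i(R)=v_i^*$. The same assumption for the opponent now gives
$$u_i(r_i,y)\ge v_i^*\quad\text{for every plan $y$ of $-i$ supported in }B. \tag{2}$$

Suppose that $S_i$ precedes $S_i^*$. Then $S_i\subseteq U(S_i^*,\sigma)$ for some $\sigma\in S_i^*$, so $u_i(r_i,y_{i,\sigma})<v_i^*$. This contradicts (2).

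Suppose that $S_i^*$ precedes $S_i$. Then $S_i^*\subseteq U=U(S_i,\sigma)$ for some $\sigma\in S_i$. If $R_i\cap U$ is not playable, every pure strategy contained in $S_i^*$ belongs to $\mathcal F_i(U)$. If it is playable, it precedes $S_i$ and so supports no optimal plan of $R$. Therefore
$$v^U<v_i(R)=v_i^*\le u_i(r_i^*,r^U),$$
and some pure strategy contained in $S_i^*$ belongs to $\mathcal F_i(U)$. Both cases contradict the assumption.

Thus $S_i=S_i^*$. The plan $r_i^*$ is then optimal in $R$, so $r_i$ is lexicographically at most $r_i^*$. By (2), $r_i$ is optimal in $(S_i^*,T_i)$, which gives the reverse inequality. □

**LEMMA 4.3.** *Cover returns a cover of $\mathcal F_i(U)$ whose weight is at most $w$ times the minimum. Given the payoff vector, it takes $O(nw^2\log n)$ operations.*

PROOF. Let $D$ be the sum, over all rounds, of the amount subtracted from each sequence of the chosen member. Every sequence in $Q$ has lost its entire weight, so $p(Q)\le wD$. Any cover meets the member chosen in each round, so its weight is at least $D$.

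To find a member that avoids $Q$, maintain at each position the best payoff of a continuation contained in $U\setminus Q$, using a heap at each information set. Use zero payoffs if $R_i\cap U$ is not playable. Adding a sequence to $Q$ affects $O(w)$ ancestors, and each is updated in $O(w+\log n)$ operations. There are at most $n$ additions and at most $n$ rounds. □

We turn to the sampling procedures. When a sequence $\sigma$ is fixed, we write $W,\rho,g$ for its parameters and $I'$ for its main child, with $w(I')=0$ if there is none. The definitions give
$$w(\sigma)=\rho W+w(I')\le W,\qquad g\ge1,\qquad \rho/8<4^{-g}\le\rho/2. \tag{3}$$
Every side child $J$ of $\sigma$ satisfies $w(J)\le W/2$, because $w(J)\le w(I')$.

**LEMMA 4.4.** *Drawing an $\eta$-bush makes at most $2^{14}w^{39}\eta^{-3}$ calls to Grow. The same bound holds for its size.*

PROOF. Put $L(t)=w(t)W(t)^2\,2^{w(t)/W(t)}$. We prove by induction from the leaves that Pick or Grow at position $t$ and level $\lambda\ge0$ involves at most $8^\lambda L(t)$ calls to Grow. For an information set $I$, this bound implies that Spray$(I,\lambda)$ involves at most
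$$\sum_{\mu=0}^{\lambda}4^{\lambda-\mu}8^\mu L(I)\le2\cdot8^\lambda L(I)$$
calls.

The step for Pick holds because $L(\sigma)\le L(I)$ for every child $\sigma$ of $I$. In Grow$(\sigma,\lambda)$, a side child $J$ contributes at most $4w(J)^38^\lambda\le w(J)W^28^\lambda$ calls. By (3), $1+2\cdot8^{-g}\le1+\rho/2\le2^\rho$. The total number of calls, divided by $8^\lambda$, is therefore at most
$$\rho W^3+2^\rho\,w(I')W^2\,2^{w(I')/W}\le L(\sigma).$$

A bush thus involves at most $4w^38^\lambda$ calls, where $2^\lambda<16w^{12}/\eta$. □

Now fix an arbitrary real vector $c$ on the player's sequences. The *score* of a continuation is the sum of its entries in $c$. A call at position $t$ *reaches* $\theta$ if its output contains a continuation at $t$ with score at least $\theta$. Let $f(t,\theta,\lambda)$ be the probability of this event for Pick or Grow, as appropriate, and define
$$\Phi(t,\theta)=\sum_{\lambda\ge0}2^{-\lambda}f(t,\theta,\lambda).$$

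**LEMMA 4.5.** *Spray$(I,\lambda)$ fails to reach $\theta$ with probability at most $e^{-\Gamma}$, where $\Gamma=\sum_{\mu=0}^{\lambda}4^{\lambda-\mu}f(I,\theta,\mu)$. If $\Phi=\Phi(I,\theta)>0$, this probability is also at most $8/(2^\lambda\Phi)^2$.*

PROOF. The first bound follows from independence. The second is trivial if $2^\lambda\Phi<2$. Otherwise, let $j$ be the integer with $\Phi/4<2^{-j}\le\Phi/2$. Then $j\le\lambda$, and $j\ge0$ because $\Phi\le2$. The levels above $j$ contribute at most $2^{-j}\le\Phi/2$ to $\Phi$. Hence
$$\Gamma\ge4^\lambda2^{-j}\sum_{\mu=0}^{j}2^{-\mu}f(I,\theta,\mu)\ge4^\lambda\Phi^2/8.$$
The claim follows from $e^{-\Gamma}\le1/\Gamma$. □

A *threshold family* consists of all pure strategies with score at least $\theta$, for some $c$ and $\theta$. A family of player $i$ is *$\eta$-wide* if each of its covers has weight greater than $\eta\,p(\Sigma_i)$.

**LEMMA 4.6.** *For every fixed $\eta$-wide threshold family, an $\eta$-bush contains a member of the family with probability at least $1/2$.*

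PROOF. Consider the sets of sequences at or below $t$ that meet every continuation at $t$ with score at least $\theta$. Let $q(t,\theta)\in[0,1]$ be their minimum weight divided by $P(t)$. We prove by induction from the leaves that, for all $\theta$,
$$\Phi(t,\theta)\ \ge\ \Big(1-\frac{w(t)}{2W(t)}\Big)\frac{q(t,\theta)}{W(t)^{12}}. \tag{4}$$
At $I_0$, this gives $\Phi\ge\eta/(2w^{12})$. The level of the bush then satisfies $2^\lambda\Phi\ge4$, and Lemma 4.5 completes the proof.

At an information set $I$, both $\Phi$ and $q$ are averages over the children $\sigma$, with coefficients $P(\sigma)/P(I)$. For $q$, this holds because the subtrees are disjoint. Since $w(\sigma)\le w(I)$ and $W(\sigma)=W(I)$, inequality (4) follows.

Now let $t=\sigma$ be a sequence. We may assume that $q=q(\sigma,\theta)>0$. If $\sigma$ has no children, then $c(\sigma)\ge\theta$ and $\Phi=2$, so (4) holds. Assume from now on that it has children, so that $W\ge2$.

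*Step 1: splitting the threshold.* For each child $J$, let $\theta_J$ be the largest score of a continuation at $J$ for which $q(J,\theta_J)\ge q$. The smallest score qualifies. Indeed, a set meeting all continuations at $J$ meets all continuations at $\sigma$, and so weighs at least $qP(\sigma)\ge qP(J)$.

By maximality, there is a possibly empty set $Q_J$ of weight less than $qP(J)$ that meets all continuations at $J$ with score above $\theta_J$. The union of the sets $Q_J$ weighs less than $qP(\sigma)$. It therefore misses some continuation at $\sigma$ with score at least $\theta$, which implies
$$c(\sigma)+\sum_J\theta_J\ge\theta.$$
Thus Grow$(\sigma,\lambda)$ reaches $\theta$ whenever, at every child $J$, one of its calls reaches $\theta_J$.

*Step 2: the side children.* Put $a=q/W^{12}$ and $z_\lambda=2^\lambda a$. Call a level $\lambda\ge0$ *high* if $z_\lambda\ge\rho/128$, and *low* otherwise.

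For a side child $J$, put $x_J=w(J)/W$. Then $x_J\le1/2$ and $\sum_Jx_J\le\rho$. By induction, $\Phi(J,\theta_J)\ge a/(2x_J^{12})$. At a high level, Lemma 4.5 bounds the probability that some side call fails by
$$\sum_J\frac{32\,x_J^{24}}{z_\lambda^2}\le32\cdot2^{-21}\rho^3\cdot\frac{2^{14}}{\rho^2}\le\frac\rho2. \tag{5}$$

*Step 3: the main child.* We have no such bound at low levels. The extra call to Spray makes up for discarding them. Write $f_\lambda=f(I',\theta_{I'},\lambda)$. Let $h_\lambda\ge f_\lambda$ be the probability that at least one of Pick$(I',\lambda)$ and Spray$(I',\lambda-g)$ reaches $\theta_{I'}$. We claim that
$$\sum_{\lambda\text{ high}}\frac{h_\lambda}{z_\lambda}\ \ge\ \min\Big\{1,\ \sum_{\lambda\ge0}\frac{f_\lambda}{z_\lambda}\Big\}. \tag{6}$$

Since $a\le1/2$, there is a level $\ell\ge0$ with $1/4<z_\ell\le1/2$, and this level is high. If $h_\ell\ge1/2$, its term alone proves (6). Suppose that $h_\ell<1/2$, and put $\delta=\sum_{\mu\text{ low}}f_\mu/z_\mu$.

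By (3), every low level $\mu$ satisfies $z_\mu<4^{-g}/16\le2^{-g}z_\ell$, so $\mu\le\ell-g$. The quantity $\Gamma$ of Lemma 4.5 for Spray$(I',\ell-g)$ therefore satisfies
$$\Gamma\ \ge\ 4^{-g}z_\ell^2\sum_{\mu\text{ low}}\frac{f_\mu}{z_\mu^2}\ \ge\ \frac\rho8\cdot z_\ell^2\cdot\frac{128}{\rho}\,\delta\ \ge\ 4z_\ell\delta.$$
Let $s$ be the probability that this call reaches $\theta_{I'}$. We have $1-e^{-\Gamma}\le s\le h_\ell<1/2$. Hence $\Gamma<1$, and consequently $s\ge\Gamma/2$. Since also $f_\ell<1/2$,
$$h_\ell=f_\ell+(1-f_\ell)s\ge f_\ell+\Gamma/4\ge f_\ell+z_\ell\delta.$$
Together with $h_\lambda\ge f_\lambda$ at the other high levels, this proves (6).

*Step 4: combining the bounds.* The side calls are independent of the calls at $I'$. By Step 1, (5), (6) and the induction hypothesis at $I'$,
$$\frac{\Phi(\sigma,\theta)}a\ge\Big(1-\frac\rho2\Big)\min\Big\{1,\frac{\Phi(I',\theta_{I'})}a\Big\}\ge\Big(1-\frac\rho2\Big)\Big(1-\frac{w(I')}{2W}\Big)\ge1-\frac{w(\sigma)}{2W}.$$
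This is (4). □

The families examined by the algorithm depend on the sample. We handle this dependence by a sample-compression argument (see [6]).

**LEMMA 4.7.** *Conditionally on the preceding iterations, an iteration returns, doubles $K$, or makes an update with probability at least $1/2$.*

PROOF. Since $w\le K$, Lemma 4.4 bounds the size of each bush by $b=2^{28}K^{51}$. List the sequences of each of the $2m$ bushes in $b$ slots, with repetitions if necessary.

Every $\mathcal F_i(U)$ is a threshold family. To see this, give the sequences outside $U$ sufficiently negative scores. Inside $U$, use the payoff vector and a threshold slightly above $v^U$ if $R_i\cap U$ is playable, and use zero scores and threshold zero otherwise.

If all canonical supports in step 2 have size at most $K$, each family is determined by the following data:

- the player, and which of three cases applies: $U=\Sigma_i$, another $U$ with $R_i\cap U$ playable, or $R_i\cap U$ not playable;
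- if $U=U(S_i,\sigma)$, the at most $K$ sequences of $\{\tau\in S_i:\tau\ge\sigma\}$, which determine $U$;
- in the playable cases, the sets $S$ and $T$ of Lemma 4.1 for $r^U$, which determine $r^U$ and $v^U$ and have sizes at most $K$ and $K^2$.

All these sequences occur in the bushes. Define a *description* to be a player, a case, and three lists of slots of lengths $K,K,K^2$. It specifies a threshold family as above, or the empty family if the contents of the slots are not valid data. There are at most $6(2mb)^{3K^2}$ descriptions.

Fix a description, and condition on the at most $3K^2$ bushes that it mentions. This fixes its family. If that family is $\eta$-wide, Lemma 4.6 shows that all remaining bushes of the player miss it with probability at most $2^{3K^2-m}$. Thus the probability that some described family is $\eta$-wide and has no member contained in $R_i$ is at most
$$6(2mb)^{3K^2}\,2^{3K^2-m}\le1/2.$$
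Here we used $1+\log_2(2mb)\le38+54\log_2K\le54K$ and $m=200K^3$.

Suppose that this event does not occur and that the iteration reaches step 5. No examined family has a member contained in $R_i$, so none is $\eta$-wide. Each player has at most $K+1$ families, and Lemma 4.3 gives
$$p(Q_i)\le(K+1)\,w\,\eta\,p(\Sigma_i)\le p(\Sigma_i)/(12K^2).$$
Hence an update is made. □

**THEOREM 4.8.** *Consider a finite two-player zero-sum EFG with perfect recall, $n$ sequences and hereditary support $\kappa$. The algorithm in Figure 2 stops with probability one and returns an exact Nash equilibrium of the complete game. The following bounds hold with absolute constants.*

*(a) Every restricted game that it solves has $O(\kappa^{54})$ sequences.*

*(b) The expected number of iterations is $O(\kappa^2\log n)$.*

*(c) Suppose that the two players' trees are given and that entries of $G$ are read on demand. Then each iteration reads $O(\kappa^2n)+\kappa^{O(1)}$ entries, solves $\kappa^{O(1)}$ LPs with $\kappa^{O(1)}$ variables and constraints, and uses $\kappa^{O(1)}n\log n$ further arithmetic operations and random draws.*

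PROOF. The algorithm returns only when neither player has a profitable deviation in the complete game, so the output is an equilibrium.

We claim that $K$ is never doubled once $K\ge\kappa$. For step 4, this follows from Lemma 4.1. For step 6, suppose that $t$ updates have been made with such a $K$. By Lemma 4.2, each of them doubles a weight in the fixed set $B$, where $|B|\le6K^2$. Each multiplies the total weight by at most $1+1/(12K^2)$. Therefore
$$2^{t/(6K^2)}\le n\,e^{t/(12K^2)},$$
which gives $t\le6K^2\ln n/(\ln2-1/2)<32K^2\ln n$. This proves the claim.

Initially $K=w\le\kappa$, so $K<2\kappa$ throughout. Every restricted game has at most $2mb=O(K^{54})$ sequences, which proves (a).

For each value of $K$, at most $32K^2\ln n+2$ iterations return, double $K$, or make an update. The values of $K$ grow geometrically, so there are $O(\kappa^2\log n)$ such iterations in total. By Lemma 4.7, the expected wait for each of them is at most two iterations. This proves (b) and termination with probability one.

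By Lemma 4.1, an iteration examines at most $2\kappa+2$ families. Each needs at most one payoff vector, against a plan with support at most $\kappa$, and this reads at most $\kappa n$ entries. All other entries, and all LPs, concern the restricted game. The weights $P(t)$ and the prefix sums needed for sampling take $O(n)$ operations. Lemmas 4.3 and 4.4 bound the remaining work, which proves (c). □

## 5. EXAMPLES

We give a class of games with small hereditary support, compare the theorem with the original algorithm, and show why the parameter refers to all restricted games.

### 5.1 Games with Hidden Actions

**PROPOSITION 5.1.** *If $G$ has rank $d$, then $\kappa\le(d+1)w$.*

PROOF. Take an optimal plan of a restricted game. The payoff vector against it is a convex combination of the payoff vectors against the allowed pure strategies. These vectors lie in a space of dimension $d$. By Carathéodory's theorem, a mixture of at most $d+1$ of the strategies gives the same vector, and so is also optimal. □

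For example, fix a tree of *outcomes* with $E$ nodes and payoffs at its leaves. At each inner node a designated player acts, and Nature selects a child with probabilities that depend on the node and the action. Players observe and remember their own actions and signals determined by the visited nodes, and nothing else.

The probability of an outcome leaf is a product of two factors, each depending on the sequence of one player. Hence $d\le E$. A pure strategy determines at most one action for each inner node, so $w\le E$. The algorithm therefore solves the game in $O(E^4\log n)$ expected iterations, with restricted games of size $E^{O(1)}$, however many actions the players have.

### 5.2 Comparison with the Original Algorithm

The next game is a variant of the bigger-number game of [16].

**PROPOSITION 5.2.** *For every $N\ge2$, there is a game with $n=2N+2$ and $\kappa=2$ on which the algorithm of [2], with the first action as default, takes at least $N-1$ iterations and builds a restricted game with at least $N-1$ sequences.*

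PROOF. The players simultaneously choose numbers from $\{1,\dots,N\}$. A tie pays zero. Otherwise, the player with the larger number $a$ wins $N+1-a$.

Consider any restricted game. If both players have the same largest allowed number, playing it is an equilibrium. Otherwise, let $t$ be the smaller of the two maxima. It is then an equilibrium for its owner to play $t$, and for the other player to play the smallest allowed number above $t$. Counting the empty sequence, $\kappa=2$.

Against a plan that uses only numbers up to $t$, the number $t+1$ is strictly better than every larger one. Adding best responses therefore raises the largest allowed number by at most one per iteration, starting from 1. The complete game has value zero, and every number other than $N$ loses to $N$. So the algorithm cannot stop before $N$ is added. □

On this game, Theorem 4.8 gives restricted games of bounded size and $O(\log N)$ expected iterations. In expectation, $O(N\log N)$ of the $N^2$ payoffs are read.

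### 5.3 Small Support in the Complete Game Only

The following is a standard search argument.

**PROPOSITION 5.3.** *Any randomized algorithm that always finds an exact equilibrium of $N\times N$ games having a pure equilibrium reads $\Omega(N^2)$ payoffs in expectation on some such game.*

PROOF. Let $M$ have one zero in each row, placed uniformly and independently, and ones elsewhere. Obtain $M_a$ by replacing the zero in row $a$ with a one. The game $M_a$ has a pure equilibrium, and row $a$ is the only optimal strategy of the row player.

Fix the random choices of the algorithm, and run it on $M$ for at most $N^2/32$ distinct reads. At most $N/16$ rows receive more than $N/2$ reads. Each of the first $N/2$ reads in a row finds its zero with conditional probability at most $2/N$. Thus at most $N/8$ zeros are found in expectation.

If the zero in row $a$ is not found, the run on $M_a$ is identical. A single output is correct for at most one value of $a$. For uniformly random $a$, the algorithm therefore finishes on $M_a$ within this budget with probability at most $1/8+1/N$. □

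## 6. DISCUSSION AND CONCLUSION

We have replaced the finite convergence guarantee of [2] by quantitative bounds for a randomized double-oracle algorithm. An exact equilibrium is obtained from restricted games of size polynomial in the hereditary support, and the expected number of iterations depends only logarithmically on the size of the complete game.

The result has three limitations. First, $\kappa$ is at least the size of the largest pure strategy, and it can be much larger than the support of an equilibrium of the complete game. The bounds are therefore informative for games with many choices and few observations, and say little about games such as poker. Second, the exponent in Theorem 4.8(a) has not been optimized, and we make no claim about practical performance. Third, the algorithm stores a weight for every sequence and uses whole payoff vectors. The proof of Proposition 5.2 shows that adding only best responses to restricted strategies cannot achieve our bounds.

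Natural next steps are to reduce the exponent in the sampling lemma, to find a deterministic algorithm with the same guarantees, and to combine bushes with default strategies so that unreached information sets do not count towards $\kappa$.
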